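# Quickshift converges to the watershed: a sharp scaling law for the kernel size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickshift is a standard way to split an image into superpixels, but it is not known which segmentation of the underlying scene it estimates. We answer this question for the unmodified algorithm, run on a noisy $n\times n$ sample of a smooth scene, with maximal distance proportional to the kernel size $k$. If $n^{4/5}\ll k\ll n$, the superpixels converge in number and in shape to the watershed basins of the gradient magnitude. If $k$ is proportional to $n$, they converge to the basins of the local variance, merged by an explicit rule. The exponent $4/5$ is sharp: below it, the number of superpixels diverges like $\min(n^2/k^2,\,n^8/k^{10})$.

## 1 INTRODUCTION

Quickshift (Vedaldi and Soatto, 2008) gives every pixel a kernel density estimate, points it to the closest denser pixel, and returns the trees of the resulting forest as superpixels. It is implemented in `scikit-image` and supplies the features of LIME for images (Ribeiro et al., 2016). Two hyperparameters control the output: the kernel size $k$ and the maximal distance $d_m$.

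Garreau (2022) asked how they should change with the resolution. That paper counts the local maxima of a simplified algorithm on a noisy image of constant color. It derives the heuristic that $k$ and $d_m$ should be proportional to the side of the image. Its experiments suggest that this rule roughly preserves the number of superpixels of real images, and even their shapes. If so, quickshift should approach some segmentation of the scene as the resolution grows. We identify this segmentation and the scalings that produce it.

### 1.1 Summary of the paper

We observe a scene $f$ on $n\times n$ pixels, with Gaussian noise of fixed variance, and take $d_m$ proportional to $k$. Let $g=\|Df\|_F^2$ be the squared gradient magnitude. Under nondegeneracy assumptions, we obtain the following regimes.

| Kernel size | Number of superpixels | Limit shape |
|---|---|---|
| $k\le n^{3/4}$ | of order $n^2/k^2$ | |
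| $n^{3/4}\le k\ll n^{4/5}$ | of order $n^8/k^{10}$ | |
| $n^{4/5}\ll k\ll n$ | number of local minima of $g$ | basins of $g$ |
| $k\sim\kappa n$ | bounded | merged basins of the local variance |

The last line justifies Garreau's heuristic for the original algorithm, for scenes that are not flat, and for shapes as well as counts. The other lines show that **for $k=o(n)$, quickshift recovers the classical watershed segmentation if and only if $k/n^{4/5}\to\infty$.** This limit depends neither on the noise level nor on the ratio $d_m/k$.

Section 2 recalls the algorithm. Section 3 states the main results and sketches their proofs, and Section 4 treats edges. Complete proofs are in the Supplementary material.

### 1.2 Related work

The closest work is Garreau (2022), from which we take the noise model, the idea of isolating a pixel's own contribution to its density, and the counting of superpixels through their roots. It leaves open a uniform approximation of the density and the analysis of the original algorithm.

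For i.i.d. samples from a density, Jiang (2017) and Verdinelli and Wasserman (2018) study the recovery of modes. Arias-Castro and Qiao (2022) prove that several other hill-climbing methods follow the gradient flow of the density. Zhang and Chen (2026) do so for a variant of quickshift that inserts a gradient step before each move. Their limit also features jumps from a mode to the nearest higher point, as in our Theorem 3.1(iii). In all these works, points are ranked by approximately smooth functions of their position. Here the rank of a pixel is dominated by its own noise, and a flow appears only after averaging over many steps.

Watershed segmentation goes back to Beucher and Lantuéjoul (1979). Paris and Durand (2007) relate mean shift to a watershed of the density in position–color space, which is a different landscape from ours.

Our main tool is a variant of the directed spanning forest of Baccelli and Bordenave (2007). We borrow the use of history sets and symmetric renewals from Coupier et al. (2021). Deterministic limits for other navigation rules appear in Bonichon and Marckert (2011).

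## 2 QUICKSHIFT: A REMINDER

Pixels are the elements of $I=\{1,\dots,n\}^2$, and $\xi_x\in\mathbb R^3$ is the color of $x$.

### 2.1 Density estimation

The window of $x$ is $C_x=\{u\in I:|u-x|_\infty\le 3k\}$. We call it *full* if it is not cut by the border of the image. The density estimate is
$$P_x=\sum_{u\in C_x}\exp\Big(-\frac{|u-x|^2+|\xi_u-\xi_x|^2}{2k^2}\Big).$$

### 2.2 Graph construction

Let $d(x,u)^2=|u-x|^2+|\xi_u-\xi_x|^2$. A pixel $u\in C_x$ is a *candidate* for $x$ if $P_u>P_x$ and $d(x,u)\le d_m$. The *parent* of $x$ is the candidate minimizing $d(x,\cdot)$. A pixel with no candidate is a *root*. The *path* of $x$ consists of $x$ and its successive ancestors. A *superpixel* is the set of pixels whose paths end at a given root.

Ties have probability zero in our model, so we omit the small tie-breaking noise of the implementation.

## 3 SMOOTH PATCHES

The following assumption is in force throughout.

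**Assumption 3.1 (Noisy scene).** The scene $f:[0,1]^2\to\mathbb R^3$ is bounded, and $C^3$ on an open set $\Omega\subset(0,1)^2$. We observe $\xi_x=f(x/n)+\varepsilon_x$, with $\varepsilon_x$ i.i.d. $\mathcal N(0,\sigma^2\mathrm I_3)$ and $\sigma>0$ fixed. The hyperparameters satisfy
$$k\ge n^{\gamma},\qquad b:=k/n\to\kappa\in[0,\infty),\qquad d_m=\delta k,$$
for fixed $\gamma>0$ and $\delta\in(0,\infty]$.

The default setting has $\delta=2$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

### 3.1 What the density estimate measures

For $v\in\mathbb Z^2$ with $|v|_\infty\le3k$, let $w_v=\Delta^{-1}e^{-|v|^2/2k^2}$, where $\Delta$ makes these weights sum to one. Set $w_v=0$ otherwise. The local mean and local variance of the scene are
$$\bar f_n(y)=\sum_v w_vf(y+v/n),\qquad V_n(y)=\sum_vw_v|f(y+v/n)-\bar f_n(y)|^2 .$$
Put $U_n=V_n/b^2$ and
$$H_x=2k^2\Big(1-\frac{P_x}{\Delta}\Big)-3\sigma^2,\qquad \eta_x=\xi_x-\bar f_n(x/n),\qquad Z_x=\sum_vw_v\big(|\varepsilon_{x+v}|^2-3\sigma^2\big).$$
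Then $H$ decreases along paths, and Lemma A.2 gives the uniform expansion
$$H_x\approx|\eta_x|^2+b^2U_n(x/n)+Z_x .$$
The first term is of order one and is independent from pixel to pixel. Near a critical point of $U_n$, the other two vary by $b^4$ and $1/k$ over one window. Their ratio is the key parameter
$$\Lambda:=kb^4=k^5/n^4 .$$

Let $Y$ be a standard planar Gaussian vector conditioned on $[-3,3]^2$, and let $\Omega_\kappa=\{y:y+\kappa[-3,3]^2\subset\Omega\}$. On $\Omega_\kappa$, the function $U_n$ converges to
$$U(y)=\begin{cases}\operatorname{Var}(Y_1)\,g(y)&\text{if }\kappa=0,\\[2pt] \kappa^{-2}\,\mathbb E\big|f(y+\kappa Y)-\mathbb Ef(y+\kappa Y)\big|^2&\text{if }\kappa>0.\end{cases}$$

### 3.2 Shape of the superpixels

**Definition 3.1 (Basin).** The basin $W(m)$ of a local minimum $m$ of $U$ is the set of points whose trajectory under $\dot y=-\nabla U(y)$ stays in $\Omega_\kappa$ and converges to $m$.

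Let $E=\{v:|v|_\infty\le3,\ |v|\le\delta\}$ be the rescaled search area.

**Theorem 3.1 (Superpixels follow the watershed).** *Assume that $k/n^{4/5}\to\infty$, and let $m\in\Omega_\kappa$ be a nondegenerate local minimum of $U$. There are random pixels $x_m$, with $x_m/n\to m$ in probability, such that the following holds.*

*(i) For every compact $K\subset W(m)$, w.h.p. the path of every pixel of $nK$ passes through $x_m$.*

*(ii) If $\kappa=0$, then w.h.p. $x_m$ is a root.*

*(iii) Suppose that $\kappa>0$ and $m+\kappa E\subset\Omega_\kappa$. Let $\Sigma=\{y\in m+\kappa E:\ y\ne m,\ U(y)\le U(m)\}$.*

- *If $\Sigma$ is empty, then w.h.p. $x_m$ is a root.*
- *Suppose that $\Sigma$ has a unique point $q$ closest to $m$, and that $q$ is a limit of points of $\Sigma$ where $U<U(m)$. Then w.h.p. $x_m$ has a parent $u$, and $u/n\to q$ in probability.*

In the last case, if $q\in W(m')$ for a nondegenerate minimum $m'$, then (i) shows that the two basins are merged. Thus **under linear scaling, quickshift computes the watershed of the local variance, and attaches each basin to the nearest lower ground within reach of its minimum.**

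*Sketch of the proof.* A path first moves to pixels with very small $|\eta_x|^2$. Its steps lengthen until the slope of $V_n$ competes with $|\eta_x|^2$, which happens at length $\ell\asymp(n^3/k^2)^{3/7}$. At this scale, the pixels resemble a marked Poisson process on a tilted plane. There, a step sometimes covers the whole region about which the path still carries information. The future is then symmetric about the line of steepest descent. We show that such steps are frequent, so that the lateral displacement is a martingale with small increments. After a coupling, quickshift becomes an Euler scheme for the gradient flow of $U$. ∎

### 3.3 Counting superpixels

We call a compact set $R\subset\Omega_\kappa$ *regular* if all critical points of $U$ in $R$ are nondegenerate and interior to $R$. Let $N_R$ be the number of roots in $nR$.

**Theorem 3.2 (The threshold is $n^{4/5}$).** *Let $R$ be regular.*

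*(i) If $k/n^{4/5}\to\infty$, then w.h.p. every root in $nR$ is one of the $x_m$, $m\in R$. If moreover $\kappa=0$, then w.h.p. $N_R$ equals the number of local minima of $g$ in $R$.*

*Assume now that $R$ contains a critical point.*

*(ii) If $k=O(n^{4/5})$, then $\liminf_n\mathbb P(N_R\ge J)>0$ for every $J$.*

*(iii) If $k=o(n^{4/5})$, let $N^*=\min(n^2/k^2,\,n^8/k^{10})$. There are constants $c,C>0$ such that $\mathbb E[N_R]\le CN^*$ and, w.h.p., $N_R\ge cN^*$.*

*Sketch of the proof.* Away from a minimum, a root can occur only where the fluctuations of $Z$ overcome the slope of $V_n$. This essentially confines roots to a distance $k/\Lambda$ from the critical points. Within that distance, a change of measure shows that each block of side of order $k$ contains a root with probability bounded below. ∎

When the flow does not leave the image, the whole segmentation is determined.

**Corollary 3.1 (The whole image).** *Let $f$ be $C^3$ near $[0,1]^2$ and $k=o(n)$. Assume that the critical points of $g$ are nondegenerate, and that its outward normal derivative is positive on each closed side of the square. Then the number of superpixels equals the number of local minima of $g$ w.h.p. if and only if $k/n^{4/5}\to\infty$. In that case, for each minimum $m$, the superpixel of $x_m$ and the set $nW(m)$ differ by $o(n^2)$ pixels, in probability.*

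## 4 SHARP EDGES

Theorem 4.1 of Garreau (2022) concerns a straight edge of contrast at least $3k$. In the watershed regime, **an edge of any shape and any fixed contrast separates superpixels**, whatever the noise level.

**Proposition 4.1 (Edges are not crossed).** *Let $n^{4/5}\ll k\ll n$. Let $F\subset[0,1]^2$ and $c_0>0$ be such that $|f(y)-f(y')|\ge c_0$ whenever $y\in F$, $y'\notin F$ and $|y-y'|\le c_0$. Let $K\subset\Omega\cap F$ and $K'\subset\Omega\setminus F$ be compact sets on which $\nabla g\neq0$. Then w.h.p. no superpixel meets both $nK$ and $nK'$.*

*Sketch of the proof.* Paths quickly reach $H=o(1)$, whereas a window that straddles the edge has local variance of order one. ∎

## 5 CONCLUSION

On noisy smooth scenes, quickshift estimates a watershed, and $n^{4/5}$ is the critical kernel size. Our results are asymptotic, and we have neither optimized the constants nor run experiments. They do not give the shape of superpixels below the threshold or on exactly flat patches. They also leave open the fate of flow lines that run into an edge or the border, where we expect paths to slide along the obstacle.

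---

# Supplementary material

Section A approximates the density estimates and Section B counts roots. Section C studies the Poisson model, and Section D transfers it to pixels and concludes. The positive constants $c,C$ do not depend on $n$, which is always taken large. We write $B(y,r)$ for a disc.

## A DENSITY ESTIMATES

**Lemma A.1 (Convergence of the local variance).** *$U_n\to U$ in $C^2$ on compact subsets of $\Omega_\kappa$.*

*Proof.* Writing the variance as a sum over pairs gives
$$U_n(y)=\frac12\sum_{v,v'}w_vw_{v'}\Big|\int_0^1Df\Big(y+b\,\frac{v'+t(v-v')}{k}\Big)\frac{v-v'}{k}\,\mathrm dt\Big|^2 .$$
The squared norm and its first two derivatives in $y$ are jointly continuous in $(y,b,v/k,v'/k)$. Under the weights $w$, the law of $v/k$ converges to that of $Y$. The limit is $U$ in both cases. ∎

We call a pixel *quiet* if $|\eta_x|^2\le k^{-1.1}$.

**Lemma A.2 (Uniform expansion).** *Let $K\subset\Omega_\kappa$ be compact. On an event $\mathcal E$ of probability $1-O(n^{-2})$, we have $\max_I|\varepsilon_x|\le\log n$, and every point of $nK$ is within $k^{0.9}$ of a quiet pixel. Moreover, for all pixels $x,u\in nK$,*
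$$\big|H_x-|\eta_x|^2-V_n(x/n)-Z_x\big|\le(\log n)^5\Big(\frac1{k^2}+\frac{|\eta_x|}k+\frac1n\Big),\tag{1}$$
$$|Z_x|\le\frac{(\log n)^2}k,\qquad|Z_x-Z_u|\le\frac{(\log n)^2}{k}\Big(\frac{|x-u|}k\Big)^{1/2}.\tag{2}$$
*With $1/k$ in place of $1/n$, these bounds hold at all pixels with a full window.*

*Proof.* The bound on $\varepsilon$ is a Gaussian tail bound. Since $2k^2(1-e^{-t/2k^2})=t+O(t^2/k^2)$, it gives
$$H_x+3\sigma^2=\sum_vw_v|\xi_x-\xi_{x+v}|^2+O\big(k^{-2}\log^4n\big).$$
With $y=x/n$, the sum equals
$$|\eta_x|^2+V_n(y)+Z_x+3\sigma^2-2\eta_x\cdot\sum_vw_v\varepsilon_{x+v}+2\sum_vw_v\big(f(y+v/n)-\bar f_n(y)\big)\cdot\varepsilon_{x+v}.$$
The last two sums are Gaussian, with standard deviations $O(1/k)$ and $O(b/k)=O(1/n)$. Without smoothness, the second is still $O(1/k)$. This proves (1).

We have $w_v\le Ck^{-2}$ and $\sum_v|w_v-w_{v+e}|\le C|e|/k$. Hence $\sum_v(w_v-w_{v+e})^2\le C|e|/k^3$, and Bernstein's inequality gives (2).

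Finally, pixels are quiet independently, each with probability at least $ck^{-1.65}$. A disc of radius $k^{0.9}/2$ therefore contains none with probability at most $e^{-ck^{0.15}}$. All failure probabilities decay faster than any power of $n$, so a union bound concludes. ∎

From now on we work on $\mathcal E$, with $K$ containing a neighborhood of the sets under study. We record three consequences.

First, Young's inequality gives $1/n=b/k\le k^{-1/4}(b^4+1/k)$. So there is $e_n=o(b^4+1/k)$ such that
$$H_x\ge V_n(x/n)+Z_x-e_n\ \text{ for all }x,\qquad H_x\le V_n(x/n)+Z_x+e_n\ \text{ for quiet }x.\tag{3}$$

Second, if $\Lambda\to\infty$, then $kb^2\ge n^{2/5}$. Uniformly in $x$,
$$H_x/b^2\ge U(x/n)-o(1),\quad\text{and}\quad H_x/b^2=U(x/n)+o(1)\ \text{ when }|\eta_x|^2=o(b^2).\tag{4}$$
The second case includes quiet pixels.

Third, $d(x,u)\le|x-u|+C\log n$. Set $r_0=\min(\delta,3)/2$. Every denser pixel within $r_0k$ of $x$ is then a candidate for $x$. In particular, distinct roots are more than $r_0k$ apart.

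**Lemma A.3 (Maximal inequality).** *Let the $\zeta_u$ be independent and centered, with uniformly bounded fourth moments. If $Q$ is a square of side $O(k)$, then*
$$\mathbb E\max_{x\in Q}\Big|\sum_vw_v\zeta_{x+v}\Big|^4\le Ck^{-4}.$$

*Proof.* The function $w/w_0$ is a product of two unimodal functions, so it is an average of indicators of rectangles. Each rectangular sum of $\zeta$ is a signed sum of four two-parameter partial sums $S_{ij}$, taken in a box of side $O(k)$. Doob's inequality in each coordinate (Cairoli, 1970) gives
$$\mathbb E\max|S_{ij}|^4\le(4/3)^8\max\mathbb E|S_{ij}|^4\le Ck^4 .$$
It remains to use $w_0\le Ck^{-2}$. ∎

## B COUNTING ROOTS

Let $R$ be regular. By Lemma A.1, the critical points of $U_n$ in $R$ correspond one to one to those of $U$, converge to them, and have the same indices. Moreover, $|\nabla U_n(y)|\ge c\min(1,\operatorname{dist}(y,\text{critical points}))$ on $R$.

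### B.1 Upper bound

**Lemma B.1 (Roots away from the minima).** *Fix $\epsilon>0$. Consider the roots $x\in nR$ such that $x/n$ is at distance at least $\epsilon b$ from the local minima of $U_n$. Their number, counted on $\mathcal E$, has expectation at most $C_\epsilon\Lambda^{-2}$.*

*Proof.* We may take $\epsilon$ small, and in particular $\epsilon<r_0/2$. Let $t(y)=|\nabla U_n(y)|/b$. We claim that each $y\in R$ at distance at least $\epsilon b$ from the minima admits $y'$ with
$$|y'-y|\le\epsilon b,\qquad U_n(y')\le U_n(y)-c_\epsilon b^2(1+t(y)).$$
Choose $\epsilon'$ so that $t(y)<\epsilon'$ forces $y$ to be at distance less than $\epsilon b$ from a critical point.

- If $t(y)\ge\epsilon'$, move along $-\nabla U_n(y)$ by a small constant times $b$.
- Otherwise, the nearby critical point is not a minimum. Move by $\epsilon b$ along an eigenvector of its Hessian with negative eigenvalue, choosing the sign that makes the linear term nonpositive.

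Taylor's formula proves the claim in both cases.

Let $x$ be one of the roots considered, and $y=x/n$. Take a quiet pixel $u$ within $k^{0.9}$ of $ny'$. Replacing $y'$ by $u/n$ changes $U_n$ by $O(k^{-0.1}b^2(1+t(y)))$. Since $|u-x|\le r_0k$, we have $H_x\le H_u$, and (3) yields
$$1+k|Z_x|+k|Z_u|\ge c_\epsilon\Lambda(1+t(y)).$$

Tile the plane by squares of side $k$. Each tile contains $O(1)$ roots, and $t$ varies by $O(1)$ on its intersection with $nR$. For $T\ge1$, only $O(T^2)$ tiles contain a point of $nR$ with $t\le T$. By Lemma A.3 and Markov's inequality, the expectation is at most
$$C_\epsilon\sum_{j\ge0}4^j\min\big(1,(2^j\Lambda)^{-4}\big)\le C_\epsilon\Lambda^{-2}.\qquad∎$$

For $\epsilon<r_0/2$, at most one root lies within $\epsilon k$ pixels of each minimum. Hence:

$(\star)$ If $\Lambda\to\infty$, then for every small $\epsilon$, w.h.p. all roots in $nR$ lie within $\epsilon k$ pixels of a minimum of $U_n$, with at most one root per minimum.

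We also have $N_R\le Cn^2/k^2$ on $\mathcal E$, and $N_R\le n^2$ always. Together with Lemma B.1, this proves the upper bound of Theorem 3.2(iii).

### B.2 Lower bound

Assume that $\Lambda$ is bounded, so that $e_n=o(1/k)$. A *block* consists of concentric squares $Q_0\subset Q_1\subset Q_2\subset Q_3$ with half-sides $k,5k,8k,11k$. For a constant $A$, let
$$\mathcal W=\{Z\le-2A/k\text{ on }Q_0\}\cap\{Z\ge-A/k\text{ on }Q_2\setminus Q_1\}.$$
This event depends only on the noise in $Q_3$.

**Lemma B.2 (Noise creates wells).** *For every large enough $A$, $\mathbb P(\mathcal W)\ge c_A>0$.*

*Proof.* Let $\mathbb Q$ be the law under which the noise variance in $Q_0$ is multiplied by $1-t/k$. Then $\mathbb E_{\mathbb Q}Z_x\le-ct/k$ on $Q_0$, and $\mathbb E_{\mathbb Q}Z_x=0$ outside $Q_1$. By Lemma A.3, if $A$ is large, then $\max_{Q_2}|Z-\mathbb E_{\mathbb Q}Z|\le A/k$ with $\mathbb Q$-probability at least $1/2$, uniformly in $t\le k/2$. Choosing $t=3A/c$ gives $\mathbb Q(\mathcal W)\ge1/2$. A Gaussian integral gives
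$$\mathbb E\big[(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\big]=(1-t^2/k^2)^{-3\#Q_0/2}\le C_A .$$
By Cauchy–Schwarz, $1/4\le C_A\mathbb P(\mathcal W)$. ∎

Suppose that $\mathcal W$ holds and that $V_n(\cdot/n)$ oscillates by at most $(A-1)/k$ on $Q_2$. By (3), a quiet pixel of $Q_0$ has smaller $H$ than every pixel of $Q_2\setminus Q_1$. The minimizer of $H$ on $Q_2$ therefore lies in $Q_1$. Its window is contained in $Q_2$, so it is a root.

Now let $y_n$ be a critical point of $U_n$ in $R$, and let $100\le T\le c/b$. The disc $B(ny_n,Tk)$ lies in $nR$ and contains at least $cT^2$ disjoint blocks. On each of them, $V_n$ oscillates by at most $Cb^4T=C\Lambda T/k$. If $\Lambda T$ is bounded, one value of $A$ works for all these blocks, and their events $\mathcal W$ are independent.

A large fixed $T$ gives Theorem 3.2(ii). The choice $T=\min(c/b,1/\Lambda)$ and the law of large numbers give the lower bound in (iii). ∎

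## C A TILTED POISSON MODEL

A point $z=(p,s)\in\mathbb R^2\times[0,\infty)$ has *position* $p=(p^1,p^2)$, *mark* $s$ and *height* $h=s+p^1$. Distances always refer to positions. Let $\Pi$ be a Poisson process with intensity $s^{1/2}\,\mathrm dp\,\mathrm ds$. The parent of $z$ is the nearest point of $\Pi$ with smaller height.

For a path $z_0,z_1,\dots$, we write $p_j,s_j,h_j$ for the positions, marks and heights, and $r_j=|p_{j+1}-p_j|$. Let $\Gamma=\{-te_1:t\ge0\}$. This section proves the following.

**Proposition C.1 (Paths are straight).** *For large $L$, with probability at least $1-e^{-L^c}$, every piece $z_0,\dots,z_j$ of a path of $\Pi$ contained in $B(0,2L)$ satisfies $\operatorname{dist}(p_j-p_0,\Gamma)\le L^{3/4}$.*

### C.1 A priori bounds

Let $M$ be large. For $S\in\{M,2M,4M,\dots\}$, set $\rho_S=S^{-0.7}$ and $J_S=\lceil S^{0.2}\rceil$.

**Definition C.1 (Tame disc).** A disc $D$ is *$M$-tame* if the following hold.

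- **(T1)** Every location in $D$ is within $M/4$ of a point with mark at most $1$.
- **(T2)** For each $S$, every location in $D$ is within $\rho_S$ of a point with mark at most $S/2$.
- **(T3)** For each $S$, there is no sequence of $J_S+1$ distinct points starting in $D$, with consecutive distances at most $2\rho_S$, marks in $[S,3S]$, and $s_j\le s_i+S/J_S$ for all $i<j$.
- **(T4)** Any sequence of points starting in $D$, with consecutive distances at most $M$, marks at most $3M$, and decreasing heights in an interval of length $1$, has at most $M^3$ terms.

**Lemma C.1 (Discs are tame).** *A disc of radius at least $M$ and area $|D|$ fails to be $M$-tame with probability at most $C|D|\exp(-M^{0.04})$.*

*Proof.* For (T1) and (T2), cover $D$ by squares of side $M/8$ and $\rho_S/2$. These contain no suitable point with probability $e^{-cM^2}$ and $e^{-cS^{0.1}}$ respectively.

For (T3), write $J=J_S$ and cut $[S,3S]$ into $2J$ equal intervals. The index of the interval containing $\min_{i\le j}s_i$ is nonincreasing in $j$, which leaves at most $8^J$ possibilities. The mark $s_j$ lies in that interval or the next. Admissible marks thus have volume at most $8^J(2S/J)^{J+1}$. The expected number of sequences is at most
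$$C|D|S^{3/2}\big(C\rho_S^2S^{3/2}/J\big)^J\le C|D|S^{3/2}\big(CS^{-0.1}\big)^{J}.$$

For (T4), integrate over positions and ordered heights. With $J=\lfloor M^3\rfloor$, the expected number of sequences with $J+1$ terms is at most $C|D|M^{3/2}(CM^{5/2})^J/J!$. Summing these bounds gives the result. ∎

**Lemma C.2 (Paths in a tame disc).** *As long as a path stays in an $M$-tame disc, at distance at least $2M$ from its boundary, the following hold.*

*(a) Its steps have length at most $M$.*

*(b) From a point of $\Pi$ with mark at least $M$, it reaches a mark below $M$ after a total length at most $1$. We call this a* descent.

*(c) If $s_0<M$, then for $i\le j$,*
$$s_j\le3M,\qquad h_j-h_{j+1}\le4M,\qquad j-i\le M^3(1+h_i-h_j).$$

*Proof.* (a) Applying (T1) at $p_j-(M/2)e_1$ gives a lower point within $3M/4$ of $p_j$.

(b) For later use, we rely on only two properties besides (T2) and (T3). First, points at distance at most $1$ satisfy
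$$|h-h'-(s-s')|\le2+\sqrt s+\sqrt{s'}.\tag{5}$$
Second, if a lower point lies within $\rho_S$, then the parent lies within $2\rho_S$.

Suppose that the current mark is in $[S,2S)$. As long as marks stay at least $S$, (T2) and (5) provide a lower point within $\rho_S$, so steps are at most $2\rho_S$. If this lasted $J_S$ steps, the points visited would be within $2\rho_SJ_S\le4S^{-1/2}$ of each other. By (5), they would satisfy $\sqrt{s_j}\le\sqrt{s_i}+2$ for $i<j$. This gives $s_j\le3S$ and $s_j\le s_i+S/J_S$, contradicting (T3).

So the mark falls below $S$ after a length at most $4S^{-1/2}$. The sum of these lengths over $S$ is at most $1$.

(c) Since heights decrease, $s_j\le s_i+|p_j-p_i|$ for $i<j$. A step from a mark below $M$ thus ends at a mark at most $2M$, and a descent adds at most $1$. Next, $h_{j+1}\ge p^1_{j+1}\ge h_j-s_j-r_j$. The last bound is (T4) applied to $z_{i+1},\dots,z_j$. ∎

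### C.2 Renewals

Fix a deterministic starting point $z_0$, and let $\mathcal F_j=\sigma(z_0,\dots,z_j)$. Step $i$ reveals $z_{i+1}$, and the absence of points with position in $B(p_i,r_i)$ and height below $h_i$. Points with height below $h_j$ have $p^1<h_j$. We therefore define the *history*
$$A_j=\bigcup_{i<j}B(p_i,r_i)\cap\{p^1<h_j\}.$$
By the Mecke formula, given $\mathcal F_j$, the points of $\Pi$ below height $h_j$ form a Poisson process on $\{h<h_j,\ p\notin A_j\}$. The same holds at stopping times.

Let $a_j=\sup_{p\in A_j}|p-p_j|$, with $a_0=0$. The *size* of the state is $X_j=s_j+a_j$. We call $j$ a *renewal* if $r_j>a_j$.

The disc of step $i$ contributes to $A_j$ only if
$$h_i-h_j<s_i+r_i.\tag{6}$$
In the setting of Lemma C.2(c), this forces $h_i-h_j<4M$. Hence
$$X_j\le4M+M^4(1+4M)\le5M^5.\tag{7}$$

The next lemma shows that any history is soon forgotten.

**Lemma C.3 (The size contracts).** *There is $X_*\ge4$ with the following property. Let $X\ge X_*$ and $X_j\le X$. Given $\mathcal F_j$, with probability at least $1-1/X$, some $j'>j$ satisfies $X_{j'}\le X/2$ and $h_j-h_{j'}\le12X$.*

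*Proof.* Translate so that $p_j=0$. Then $h_j\le X$ and $A_j\subset B(0,X)$. The future of the path has the law of a path in a fresh copy $\Pi'$ of $\Pi$, from which the points with position in $A_j$ are deleted. Let $M=X^{1/10}$. With probability at least $1-1/X$, the disc $B(0,X^2)$ is $M$-tame for $\Pi'$. We assume that it is.

Call an index $i\ge j$ *inner* if $|p_i|\le2X$. Inner indices have $h_i\ge-2X$. By (T1) at $-3Xe_1$, there is an undeleted lower point within $6X$ of $p_i$. So the discs of inner steps lie in $B(0,8X)$.

A maximal run of other indices therefore starts in $B(0,8X)$. During such a run, the parent in $\Pi'$ is within $M$ and is not deleted, so the run is a piece of a path of $\Pi'$. It consists of a possibly empty descent, followed by a part to which Lemma C.2(c) applies.

Let $j'$ be the first index with height below $-10X$. By Lemma C.2, the path stays within $O(XM^4)=o(X^2)$ of the origin until $j'$. So tameness applies throughout, and $j'$ is finite.

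The set $A_j$, the discs of inner steps, and the discs of initial descents all lie in $B(0,9X)$. Since $p^1_{j'}<-10X$, step $j'-1$ is neither an inner step nor part of an initial descent. Thus $h_{j'}\ge-10X-4M$, which gives $h_j-h_{j'}\le12X$.

None of the sets just listed meets $\{p^1<h_{j'}\}$. By (6), any other disc contributing to $A_{j'}$ has $h_i<h_{j'}+4M<-2X$. No inner index follows such an $i$, so $i$ and $j'$ belong to the same run. As in (7), $X_{j'}\le5M^5=5\sqrt X\le X/2$. ∎

**Corollary C.1 (Renewals are likely).** *There is $\pi_0>0$ with the following property. If $X_j\le X$, then given $\mathcal F_j$, with probability at least $\pi_0$, some renewal $j'\ge j$ has $h_j-h_{j'}\le24X$.*

*Proof.* Apply Lemma C.3 with $X,X/2,\dots$, each time stopping at the first suitable index. With probability at least $1-2/X_*\ge1/2$, we reach an index $j'$ with $X_{j'}\le X_*$ and $h_j-h_{j'}\le24X$. A lower point within $a_{j'}$ of $p_{j'}$ then has mark at most $2X_*$. The set of such points has bounded intensity, so it is empty with probability bounded below. ∎

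### C.3 Proof of Proposition C.1

Take $M=L^{1/100}$, and let $\mathcal T$ be the event that $B(0,L^2)$ is $M$-tame. First fix $z_0$ with $|p_0|\le2L$ and $s_0<M$. Call $h_0-h_j$ the *drop* at $j$. It is at most $5L$ when $p_j\in B(0,2L)$. On $\mathcal T$, Lemma C.2 and (7) apply up to a drop of $6L$, since the distance covered is $O(LM^4)$.

*Renewals are frequent.* Fix an integer $0\le t\le5L+1$. For $0\le l\le\lfloor M\rfloor$, let $T_l$ be the first index with drop at least $t+lM^6$. On $\mathcal T$, the overshoot at $T_l$ is at most $4M$, and $X_{T_l}\le5M^5$.

These two conditions are $\mathcal F_{T_l}$-measurable. When they hold, Corollary C.1 gives a renewal in $[T_l,T_{l+1})$ with conditional probability at least $\pi_0$, because $4M+120M^5<M^6$. That event is $\mathcal F_{T_{l+1}}$-measurable. Hence the probability that $\mathcal T$ holds and no renewal has drop in $[t,t+M^7]$ is at most $(1-\pi_0)^{\lfloor M\rfloor}$.

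Take a union bound over $t$ and use Lemma C.2(c). Outside an event of probability $e^{-L^c}$, there are at most $6LM^3$ renewals with drop at most $5L$, and the path has length at most $2M^{11}$ between each of them and the next.

*Lateral increments are symmetric.* Condition on $\mathcal F_j$ and on $j$ being a renewal. The lower points then form a Poisson process on $\{h<h_j,\ |p-p_j|>a_j\}$. Its law is invariant under reflection in the line $p_j+\mathbb Re_1$. Since $A_j\subset B(p_j,r_j)$, later histories depend only on the steps from $j$ on. So the reflection preserves later renewal times.

Let $\zeta_l$ be the increment of $p^2$ between renewals $l$ and $l+1$, set to zero if there is no such pair. We have shown that $\zeta_l$ is symmetric given the path up to renewal $l$. Thus the variables $\zeta_l\mathbf 1\{|\zeta_l|\le2M^{11}\}$ are martingale differences. By the maximal Azuma inequality, their first $6LM^3$ partial sums are all at most $L^{3/4}/2$ in absolute value, except with probability
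$$2\exp\big(-cL^{1/2}/M^{25}\big)=2\exp\big(-cL^{1/4}\big).$$

*Conclusion.* The index $0$ is a renewal, and $p^1_j\le h_j\le p_0^1+M$. So, outside an event of probability $e^{-L^c}$,
$$\operatorname{dist}(p_j-p_0,\Gamma)\le L^{3/4}/2+2M^{11}+M\quad\text{whenever }p_j\in B(0,2L).$$
By the Mecke formula, this extends to all $z_0\in\Pi$ with $|p_0|\le2L$ and $s_0<M$, at the cost of a factor $CL^2M^{3/2}$ in the probability. For larger marks, the initial descent adds at most $1$ to the distance. ∎

## D FROM POISSON POINTS TO PIXELS

In this section $\Lambda\to\infty$, so that $n^{4/5}\le k\le Cn$.

### D.1 Quickshift performs Euler steps

Let $K\subset\Omega_\kappa$ be compact, with $\nabla U\ne0$ on $K$. For a pixel $x\in nK$, let $\varphi_x\asymp1$ be the density of $\eta_x$ at $0$. Define units $\ell_x$ and $\tau_x$ by
$$\tau_x=\frac{b^2}{n}|\nabla U_n(x/n)|\,\ell_x,\qquad2\pi\varphi_x\ell_x^2\tau_x^{3/2}=1 .$$
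Then $\ell_x\asymp(n^3/k^2)^{3/7}$ and $\tau_x\asymp\ell_x^{-4/3}$, so that
$$cn^{3/7}\le\ell_x\le Cn^{3/5},\qquad cn^{-4/5}\le\tau_x\le Cn^{-4/7}.\tag{8}$$
Set $L=n^{1/100}$, $M=L^{1/100}$ and $\theta=n^{-1/25}$.

**Proposition D.1 (One Euler step).** *W.h.p., the path of every pixel $x\in nK$ contains a pixel $x'$ with*
$$\Big|x'-x+L\ell_x\frac{\nabla U_n(x/n)}{|\nabla U_n(x/n)|}\Big|\le L^{0.9}\ell_x,\qquad|\eta_{x'}|^2\le3M\tau_x=o(b^2).$$

*Proof.* Fix $x$ and drop the subscripts of $\ell$ and $\tau$. By a union bound, it suffices to show that the probability that $\mathcal E$ holds and the conclusion fails at $x$ is at most $e^{-n^c}$.

Give a pixel $u$ the position $p_u=(u-x)/\ell$, rotated so that $\nabla U_n(x/n)$ points along $e_1$. Give it the mark $s_u=|\eta_u|^2/\tau$ and the height $h_u=H_u/\tau$. We consider pixels with $|p_u|\le3L$.

*Step 1: heights and distances.* On $\mathcal E$, any two such pixels satisfy
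$$\big|h_u-h_v-(s_u+p_u^1)+(s_v+p_v^1)\big|\le\theta\big(1+\sqrt{s_u}+\sqrt{s_v}\big).\tag{9}$$
Indeed, by (8), the errors in units of $\tau$ are bounded as follows, up to logarithmic factors.

- The Taylor remainder of $V_n$ is $O(L^2\ell/n)=O(n^{-0.38})$.
- By (2), the increment of $Z$ is $O((k\tau)^{-1}(L\ell/k)^{1/2})=O(n^{-0.095})$.
- The error in (1) is $O(n^{-1/5}+n^{-2/5}\sqrt s)$.

On $\mathcal E$, all marks are at most $S_{\max}=C\ell^{4/3}\log^2n$. The distance $d(u,v)/\ell$ exceeds $|p_u-p_v|$ by at most $C\ell^{-1}\log n$, which is less than both $\theta$ and $S_{\max}^{-0.7}$. Since $L\ell=o(k)$, all denser pixels in this region are candidates.

*Step 2: a priori bounds.* The marks are independent, with densities at most $C\ell^{-2}s^{1/2}$. For $S\le S_{\max}$,
$$\mathbb P(s_u\le S)\ge c\,\ell^{-2}S^{3/2}/\log^3n .$$
There are $\ell^2$ pixels per unit area, and $\ell\rho_S\to\infty$ uniformly for $S\le S_{\max}$. Since $M$ is a power of $n$, the logarithmic loss does not affect the computations of Lemma C.1. So (T1)–(T3), restricted to $S\le S_{\max}$, hold for the pixels in $B(0,2L)$ with probability at least $1-e^{-n^c}$.

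By Step 1, the proofs of Lemma C.2(a) and (b) apply to pixels. Thus, until it leaves $B(0,L)$, the path of $x$ meets no root and has steps at most $M$. After an initial descent of length at most $1$, its marks are at most $3M$, by (9) and the argument for Lemma C.2(c). Let $x'$ be its first pixel outside $B(0,L)$. Then $L\le|p_{x'}|\le L+M$.

*Step 3: coupling.* Each pixel owns a cell of area $\ell^{-2}$. On $[0,6M]$, its mark has density
$$\ell^{-2}s^{1/2}\big(1+O(\sqrt{M\tau}+L\ell/n)\big)=\ell^{-2}s^{1/2}(1+O(\theta)).$$
The expected number of points of $\Pi$ in the cell with marks in $[0,6M]$ is $\mu\asymp\ell^{-2}M^{3/2}$, and $\mu\le\theta$. We can therefore couple the pixels with $\Pi$, independently across cells, so that these marks are exactly $\{s_u\}\cap[0,6M]$, except with probability $O(\theta\mu+\mu^2)=O(\theta\mu)$. When the coupling succeeds and $s_u\le6M$, we *match* $u$ with the corresponding point. Their positions differ by at most $\theta$.

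Tile the plane by squares of side $M$. A tile is *bad* if one of the following occurs within distance $3M$ of it.

- The coupling fails in some cell.
- Two points of $\Pi$ with marks at most $6M$ have heights within $\theta M$ of each other.
- Three distinct such points satisfy $\big||p-p'|-|p-p''|\big|\le\theta M$.

A first moment bound shows that a tile is bad with probability at most $C\theta M^{12}$. Tiles whose indices are congruent modulo $11$ are bad independently. At most $L^2$ tiles meet $B(0,2L)$, and $C\theta M^{12}L^2\le1/2$. With $J=\lceil L^{0.1}\rceil$, at most $121J$ of them are therefore bad, except with probability $121\cdot2^{-J}$.

*Step 4: the two rules agree on good tiles.* Let $u$ be a pixel of the path, after the initial descent and before $x'$, lying in a good tile. Let $v$ be its parent. Both have marks at most $3M$, so they are matched to points $z$ and $z'$.

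By (9), matched pixels near $u$ are ordered in height like their points, because $C\theta\sqrt M<\theta M$. Thus $z'$ is lower than $z$.

Suppose that the parent $z''$ of $z$ differs from $z'$. It is then closer to $z$ by at least $\theta M$. It is lower than $z$ and within $M+2\theta$ of it, so its mark is at most $6M$. Its matched pixel is denser than $u$ and is closer to $u$ than $v$ is, for the distance $d$. This is a contradiction, so $z'$ is the parent of $z$.

*Step 5: summing up.* Whenever the path enters a bad tile, skip ahead to the pixel following its last visit to that tile before $x'$. Each skip moves by at most $3M$, and each bad tile is used at most once. By Step 4, the rest of the path consists of $O(J)$ pieces matched to pieces of paths of $\Pi$.

Since $\Gamma$ is a convex cone, the distance to $\Gamma$ is subadditive. Proposition C.1 therefore gives
$$\operatorname{dist}(p_{x'},\Gamma)\le CJL^{3/4}\le CL^{0.85}.$$
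Together with $L\le|p_{x'}|\le L+M$, this yields $|p_{x'}+Le_1|\le L^{0.9}$. Finally, $M\tau/b^2\asymp M\ell/n\to0$. ∎

### D.2 Proof of Theorems 3.1 and 3.2(i)

Choose $\rho_0$ so small that the closed disc $B(m,\rho_0)$ lies in $W(m)$. Then $m$ is the only critical point and the only minimizer of $U$ on this disc. Let $x_m$ minimize $H$ on $nB(m,\rho_0)$. By (4) and the existence of quiet pixels,
$$x_m/n\to m,\qquad H_{x_m}/b^2\to U(m).$$
If $\kappa=0$, the window of $x_m$ lies in $nB(m,\rho_0)$, so $x_m$ is a root. This proves Theorem 3.1(ii).

*A trap near the minimum.* Fix $\rho\le\rho_0/4$, with $2\rho<r_0\kappa$ if $\kappa>0$. We claim that w.h.p.:

$(\dagger)$ Every pixel of $nB(m,\rho)$ other than $x_m$ has a parent, and this parent lies in $nB(m,\rho_0)$.

If $\kappa=0$, steps are $o(n)$, and $x_m$ is the only root in $nB(m,\rho_0)$ by $(\star)$. If $\kappa>0$, then $x_m$ is a candidate for each such pixel, so the parent is within $2\rho n+C\log n$. This proves $(\dagger)$. Theorem 3.2(i) follows from $(\star)$, $(\dagger)$ and Theorem 3.1(ii).

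Choose $\epsilon>0$ such that $U\ge U(m)+2\epsilon$ on $B(m,\rho_0)\setminus B(m,\rho)$, and let
$$\mathcal G=\{u\in nB(m,\rho_0):\ H_u\le b^2(U(m)+\epsilon)\}.$$
By (4), $\mathcal G\subset nB(m,\rho)$. Since $H$ decreases along paths, $(\dagger)$ shows that a path entering $\mathcal G$ stays there until it reaches $x_m$.

*Reaching the trap.* Choose $\rho'\le\rho$ such that $U\le U(m)+\epsilon/2$ on $B(m,\rho')$. Enlarge $K$ so that it contains $B(m,\rho_0)$. By $(\dagger)$, a path started in $nB(m,\rho')$ either reaches $x_m$ or visits $nK\setminus nB(m,\rho')$. It is thus enough to treat starting points in this last set.

By compactness, the flow lines from $K\setminus B(m,\rho')$ reach $B(m,\rho'/2)$ after a bounded length. Until then, they stay in a compact set with no critical point. Apply Proposition D.1 repeatedly on a neighborhood of this set. We obtain pixels $ny_0,ny_1,\dots$ on the path such that, uniformly,
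$$y_{i+1}=y_i-t_i\Big(\frac{\nabla U(y_i)}{|\nabla U(y_i)|}+o(1)\Big),\qquad t_i=\frac{L\ell_{ny_i}}{n}\to0 .$$
The normalized gradient is Lipschitz there. By the discrete Grönwall inequality, the $y_i$ follow the flow line with a uniform error $o(1)$.

Hence some $y_i$ with $i\ge1$ lies in $B(m,\rho')$. The corresponding pixel has $|\eta|^2=o(b^2)$, so it belongs to $\mathcal G$ by (4). This proves Theorem 3.1(i).

*Leaving the minimum.* Let $\kappa>0$. A candidate $u$ for $x_m$ lies outside $nB(m,\rho_0)$, by the definition of $x_m$. Moreover, $u/n$ is within $o(1)$ of $m+\kappa E$, and $U(u/n)\le U(m)+o(1)$ by (4). By compactness, there is no candidate if $\Sigma$ is empty. Otherwise, $u/n$ is within $o(1)$ of $\Sigma$ for every candidate $u$.

In the second case of (iii), since $E$ is convex, there are interior points of $m+\kappa E$ arbitrarily close to $q$ where $U<U(m)$. Quiet pixels near such a point are candidates. So the parent $u$ exists and $|u/n-m|\le|q-m|+o(1)$. The uniqueness of $q$ gives $u/n\to q$. ∎

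### D.3 Proof of Corollary 3.1

If $k/n^{4/5}$ is bounded along a subsequence, Theorem 3.2(ii) shows that the count is wrong along that subsequence with probability bounded below.

Assume now that $k/n^{4/5}\to\infty$. We first exclude roots near the border. On $\mathcal E$,
$$P_x=\sum_{u\in C_x}e^{-|u-x|^2/2k^2}+O(\log^2n).$$
If the window of $x$ is not full, moving one pixel inward raises this sum by at least $ck$. So $x$ is not a root.

Since $f$ is $C^3$ near the closed square, Lemmas A.1 and A.2 hold uniformly over pixels with a full window. Let such a pixel be within $\epsilon n$ of a side, with $\epsilon$ small. Moving away from that side by $r_0k/2$ lowers $V_n$ by at least $cb^3$. There is a quiet pixel with a full window within $3k^{0.9}$ of the endpoint. As $kb^3\ge n^{1/5}$, (2) and (3) show that it is a candidate.

All roots therefore lie in $n[\epsilon,1-\epsilon]^2$, and Theorem 3.2(i) gives the count.

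Every flow line stays in the square and converges to a critical point. By the stable manifold theorem, the basins of the minima cover the square up to a null set. We conclude by applying Theorem 3.1(i) and (ii) to compact sets exhausting these open basins. ∎

### D.4 Proof of Proposition 4.1

For a pixel $u$ with a full window, let $\alpha_u=\sum_vw_v\mathbf 1\{(u+v)/n\in F\}$. Writing the variance as a sum over pairs gives
$$V_n(u/n)\ge c_0^2\,\alpha_u(1-\alpha_u).$$

Since $f$ is continuous on $\Omega$, the sets $\Omega\cap F$ and $\Omega\setminus F$ are open. By Proposition D.1 and (4), the path of any $x\in nK$ reaches a pixel $x'$ with $\alpha_{x'}=1$ and $H_{x'}=o(1)$.

All later pixels $u$ have $H_u\le o(1)$. Their windows are full, since otherwise $P_u\le\Delta-ck$ and $H_u\ge ck-3\sigma^2$. The last statement of Lemma A.2 then gives $V_n(u/n)=o(1)$. So either $\alpha_u=o(1)$ or $1-\alpha_u=o(1)$.

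The windows of a pixel and of its parent share at least $ck^2$ pixels, each of weight at least $c/k^2$ in both windows. Hence the path cannot switch from one alternative to the other, and the root of $x$ has $\alpha=1-o(1)$. By the same argument, the root of any pixel of $nK'$ has $\alpha=o(1)$. These roots are distinct. ∎
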